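# How Often Must minHash Re-read the Data? Sharp Trade-offs under Deletion of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pratap and Kulkarni [1] showed how to update a minHash sketch when features are inserted and deleted. Their insertion rule never revisits the data point, but their deletion rule does so whenever the minimum is deleted. We determine how far extra memory can reduce the number of these *rescans*. Consider a sparse point with $k$ non-zero features, sketched with $K$ permutations and $c$ words per permutation. Over a wide range of $c$, the optimal expected number of rescans is
$$(1+o(1))\,\frac{\ln k\cdot\ln (Kc)}{\kappa_K\,c},$$
where $\kappa_K$ is an explicit constant with $\kappa_1=1/2$ and $\kappa_K\to1$. Avoiding rescans altogether takes $(1+o(1))\ln k\cdot\ln(K\ln k)/\kappa_K$ words per permutation. For a fixed integer $c$ and large $K$ the optimum is $\Theta(K^{1/c}\ln k)$, so the rule of [1] is optimal for its memory up to a constant factor. The lower bounds hold for arbitrary encodings, even when the deleted positions are uniformly random.

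## 1 Introduction

Identify a binary vector of dimension $d$ with its support $X\subseteq[d]$. The minHash of Broder *et al.* [2] records the first element of $X$ in the order given by a random permutation. Two sets receive the same value with probability equal to their Jaccard similarity, and $K$ independent permutations give an estimate of that similarity.

Pratap and Kulkarni [1] ask how to maintain these values when the set of features changes, as it does when words enter and leave a dictionary. Their algorithm liftHash handles an insertion using the old hash value and the new bit. Their algorithm dropHash, which handles a deletion, also takes $X$ as input. If the deleted feature is the current minimum, it searches $X$ for the next one. They identify this as the only expensive case and ask for better guarantees and further speedups.

**Problem statement: rescans under feature deletion.** Call an update that reads the data point a *rescan*. If the sketch may use $c$ words per permutation, encoded in any way, how many rescans are needed to keep all $K$ values correct while the features are deleted one at a time?

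### 1.1 Our contribution

We consider sparse points, with $|X|\le k=d^{o(1)}$, and take $K=k^{o(1)}$. Define
$$\kappa_K=\min_{y\ge0}\Big\{e^{-y}+K\Big(\frac{y^2}{2}-y+1-e^{-y}\Big)\Big\}.\tag{1}$$
Then $\kappa_1=1/2$, $\kappa_2\approx0.59$, and $\kappa_K\to1$. Each result below combines an algorithm (Theorem 3) with a matching lower bound (Theorem 8).

- **Contribution 1: the trade-off.** When $\ln(2K)\ll c\ll\ln k\cdot\ln(K\ln k)$, the optimal expected number of rescans is $(1+o(1))\ln k\cdot\ln(Kc)/(\kappa_Kc)$. For one permutation this is $(2+o(1))\ln k\cdot(\ln c)/c$.
- **Contribution 2: the price of never rescanning.** To stay correct throughout with probability $1-o(1)$ and no rescans, $(1+o(1))\ln k\cdot\ln(K\ln k)/\kappa_K$ words per permutation are necessary and sufficient.
- **Contribution 3: small sketches.** For a fixed integer $c$ and $K\to\infty$, the optimum is $\Theta(K^{1/c}\ln k)$. The case $c=1$ is attained by dropHash, and half as much memory again gains only a constant factor.

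### 1.2 Our techniques

The algorithm keeps checksums of nested prefixes of the permutations. A crowded prefix can be decoded using spare capacity in the longer ones. Decoding fails only when one permutation has an unusually long empty stretch that is followed by an unusually crowded one. The two terms of (1) are the large-deviation costs of these two events.

The lower bound turns the same configuration against every sketch. We move it along the permutations and read off one element of $X$ after another. Each element accounts for about one word of memory. The configuration is rare, so an algorithm might hope to ignore it. A truncated second-moment argument shows that a random deletion order produces it too often for that.

### 1.3 Relation to other sketching algorithms

The closest algorithmic work is that of Clementi, Gualà, Pepè Sciarria and Straziota [3], who call rescans *recovery queries*. They maintain the exact signature under insertions and deletions by buffering $O(\log d)$ small elements per permutation. Our upper bound for fixed $c$ is a simple form of this buffering. For growing $c$ we also use the value of the deleted bit, which dropHash receives and buffers do not need. We know of no earlier lower bound on the number of rescans for general sketches. Bury, Schwiegelshohn and Sorella [4] handle deletions without rescans, but obtain approximate similarity guarantees instead of the minHash values.

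The closest lower bounds concern $\ell_0$-sampling. Improving on Jowhari, Sağlam and Tardos [5], Kapralov *et al.* [6] showed that returning $K$ surviving elements with failure probability $\delta$ takes $\Theta(t\log^2d)$ bits, where $t=\max\{K,\log(1/\delta)\}<d^{0.99}$. That theorem concerns one query, allows no rescans, and does not give the leading constant. For $k=d^{1/5}$ and constant failure probability, our bound is $\Omega(K\log(K\log d)\log^2d)$ bits (Remark 13). Maintaining $K$ minHash values is therefore harder than drawing $K$ samples by an unbounded factor.

We borrow from [6] the idea of repeatedly extracting an element and deleting it along with a random part of the remainder. Geometric levels are standard in $\ell_0$-sampling [5]. Our checksums are a form of random binning [7], and the partition into rows in Section 4 resembles one permutation hashing [8].

**Organization of the paper.** Section 2 fixes the model. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 lists open questions.

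## 2 Background

We write $\log$ for $\log_2$. A *word* has $w=\lceil\log(d+2)\rceil$ bits. Features keep their original names in $[d]$. The permutations $\pi_1,\dots,\pi_K$ are independent and uniform. A deletion restricts each of them to the surviving features, as dropPerm does in [1]. Given the list of deleted features, the $i$-th minHash value and the name of the $\pi_i$-first element of $X$ determine each other.

**Definition 1 (Maintenance algorithm).** The *public data* consist of the permutations, a random string, and the list of features deleted so far. They are shared by all data points and are not charged.

An algorithm with $c$ words per permutation keeps a sketch of $S\le cKw$ bits, initially computed from $X$. When a feature $x$ is deleted, the algorithm receives $x$ and the bit $b=\mathbf 1[x\in X]$. It may *rescan*, that is, read all of the current $X$. It then writes a new sketch. From the sketch and the public data it must name the first element of the current $X$ under each $\pi_i$, or report that $X$ is empty. Time and temporary workspace are unrestricted.

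Let $R(c)$ be the least worst-case expected number of rescans of an algorithm that is always correct. The worst case is over sets with $|X|\le k$ and orders of deleting all $d$ features, both fixed independently of the public randomness.

Asymptotic statements refer to the regime
$$k\to\infty,\qquad \log k=o(\log d),\qquad \log K=o(\log k).$$

Put $\varphi(\theta)=\theta-1+e^{-\theta}$ and $\Phi(y)=\int_0^y\varphi$, so that $\kappa_K=\min_{y\ge0}\{e^{-y}+K\Phi(y)\}$. The minimizer $y_K$ solves $K\varphi(y)=e^{-y}$. Hence $0<y_K\le1$ and $y_K\to0$. It follows that $1/2\le\kappa_K\le1$ and $\kappa_K\to1$.

We generate a random deletion order by giving features independent exponential *lifetimes* of mean one. A feature is *alive* until it is deleted and *dead* afterwards.

For $c\ge2$ write
$$\tau=\frac{\kappa_Kc}{\ln(Kc)},\qquad c^*=\frac{\ln k\cdot\ln(K\ln k)}{\kappa_K}.$$
The quantity $\tau$ will be the optimal time between rescans. If $\tau\to\infty$, then $\ln(K\tau)=(1+o(1))\ln(Kc)$.

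## 3 Algorithm for feature deletion: nestedDropHash

The parameters are a fixed $\eta\in(0,1]$, a real $\lambda\ge1$ and an integer $J\ge1$. Put
$$n_j=\lceil\lambda e^{\eta j}\rceil,\qquad \mu=\lceil K(\eta\lambda+1)\rceil .$$
Let $h_1,\dots,h_J:[d]\to\{0,1\}^{(\mu+1)w}$ be independent public random functions. The sketch has $J$ checksums, each with room for $\mu$ elements. It is designed to last for time $\eta J$.

**Algorithm 1: build**, from the current set $X_0$.

1. For $i\in[K]$ and $0\le j\le J$, store the $\pi_i$-value $z_{ij}$ of the $n_j$-th element of $X_0$ in the order $\pi_i$. If $|X_0|<n_j$, set $z_{ij}=d$. These numbers define nested sets
$$P_j=\{x\in[d]:\pi_i(x)\le z_{ij}\text{ for some }i\},$$
which stay fixed until the next build.
2. Store $X\cap P_0$ explicitly.
3. For $1\le j\le J$, store $N_j=|X\cap(P_j\setminus P_{j-1})|$ and $C_j=\bigoplus_{x\in X\cap P_j}h_j(x)$.

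Call $a\in\{0,\dots,J\}$ *admissible* if $N_{l+1}+\dots+N_a\le(a-l)\mu$ for all $0\le l<a$.

**Algorithm 2: decode.**

1. For each admissible $a$, list the sets $X'\subseteq P_a$ that agree with the stored $X\cap P_0$, the counts $N_1,\dots,N_a$ and the checksums $C_1,\dots,C_a$.
2. Accept $a$ if $X'$ is unique and one of the following holds: $P_a=[d]$, or for every $i$ some $x\in X'$ has $\pi_i(x)\le z_{ia}$.
3. If some $a$ is accepted, return the $K$ minima of its set $X'$. Otherwise fail.

**Algorithm 3: nestedDropHash$(x,b)$.** If $b=0$, do nothing. If $b=1$, remove $x$ from the stored set, the counts and the checksums, and run decode. If decode fails, rescan and build.

The true set $X\cap P_a$ is always on the list, so an accepted answer is correct. Immediately after a build, $a=0$ is accepted. The number of words used is at most
$$K(J+1)+Kn_0+J+J(\mu+1)\le K(\lambda+2)+KJ(\eta\lambda+5).\tag{2}$$

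**Example 2.** Take $K=1$ and, for illustration, $\mu=2$. Suppose $X\cap P_0=\emptyset$ and $(N_1,\dots,N_4)=(0,3,1,6)$. The minimum is in level 2, which is too full to be decoded alone. The index $a=3$ is admissible, so $C_2$ and $C_3$ together have room for the four elements of levels 2 and 3. With counts $(0,3,2,6)$ only $a=0$ and $a=1$ are admissible, and a rescan is needed.

**Theorem 3.**

*(a) If $\tau\to\infty$ and $\tau=o(\ln k)$, then $R(c)\le(1+o(1))(\ln k)/\tau$.*

*(b) With $(1+o(1))c^*$ words per permutation and no rescans, an algorithm can be correct throughout the deletion sequence with probability $1-o(1)$.*

*(c) For every fixed integer $c\ge1$, $R(c)=O(K^{1/c}\ln k)$.*

The distribution of the number of rescans of our algorithms does not change when the features are renamed. Renaming the elements of $X$ at random, we may assume that they have independent lifetimes, independent of the public randomness. We use three propositions.

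**Proposition 4.** *With probability at least $1-2(k+1)^2J/d$, every list formed by decode during the run has exactly one member.*

*Proof.* Fix the permutations and the deletion order. There are at most $(k+1)^2$ possible pairs $(X_0,X)$. Fix one, and fix an admissible $a\ge1$.

For a candidate $X'\ne X\cap P_a$, let $l<a$ be the largest index with $X'\cap P_l=X\cap P_l$. By admissibility, at most $d^{(a-l)\mu}$ candidates have this $l$ and the right counts. Each differs from $X$ on every one of $P_{l+1},\dots,P_a$. It therefore matches their checksums with probability $2^{-(a-l)(\mu+1)w}$. Summing over candidates and over $l$ gives at most $2/d$. A union bound completes the proof. ∎

Define the *ideal run* by replacing each list with $\{X\cap P_a\}$. This run does not depend on the functions $h_j$.

**Proposition 5.** *For any $X_0$ and any permutations, the probability that the ideal decoder fails within time $\eta J$ of the build is*
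$$O_\eta\big(KJ\exp(-e^{-2\eta}\kappa_K\lambda)\big).$$

*Proof.* Suppose that it fails at a time in $[\eta u,\eta(u+1)]$, where $0\le u<J$ is an integer. Let $a$ be the largest admissible index at that time. This is the last index at which the walk $j\mapsto\sum_{l=1}^j(N_l-\mu)$ attains its minimum. Since counts only decrease with time, both of the following events occur.

- (A) For some $i$, the first $n_a$ elements of $X_0$ under $\pi_i$ exist and are dead at time $\eta(u+1)$.
- (B) At time $\eta u$, we have $\sum_{l=a+1}^j(N_l-\mu)\ge0$ for all $a<j\le J$.

For fixed $u$ and $a$ these events are independent, because (A) concerns $X_0\cap P_a$ and (B) concerns $X_0\setminus P_a$. Put $y=\eta(u-a-1)$. Then
$$\Pr[\mathrm A]\le K\exp\big(-n_ae^{-\eta(u+1)}\big)\le K\exp(-\lambda e^{-2\eta}e^{-y}).$$

Suppose $y\ge0$, and put $\theta_l=\eta(u-l)$ for $a<l\le u$. These weights are non-negative and decreasing. By summation by parts, (B) implies $\sum_l\theta_l(N_l-\mu)\ge0$.

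At the build, level $l$ holds at most $K(n_l-n_{l-1})\le\mu e^{\eta l}$ elements. At time $\eta u$ the $N_l$ are therefore independent binomials with means at most $\mu e^{-\theta_l}$. Hence $\mathbb E\,e^{\theta_lN_l}\le\exp(\mu(1-e^{-\theta_l}))$, and Markov's inequality gives
$$\Pr[\mathrm B]\le\exp\Big(-\mu\sum_l\varphi(\theta_l)\Big)\le\exp(-K\lambda\Phi(y)).$$
The last step uses $\mu\ge K\eta\lambda$ and the fact that $\varphi$ is increasing.

So for either sign of $y$, the pair $(u,a)$ contributes at most $Ke^{-\lambda f(y)}$, where
$$f(y)=e^{-2\eta}e^{-y}+K\Phi(\max\{y,0\})\ge e^{-2\eta}\kappa_K .$$
We have $\lambda f\ge(\lambda-1)e^{-2\eta}\kappa_K+f$, and $\sum_{y\in\eta\mathbb Z}e^{-f(y)}=O_\eta(1)$ uniformly in $K$. Summing over $a$ and then over $u$ proves the claim. ∎

**Proposition 6.** *Suppose that an algorithm rebuilds its sketch at each rescan. Suppose also that, whatever the set at a build, a rescan follows within time $t$ with probability at most $\delta<1$. Then the expected number of rescans is at most $\big(1+(1+\ln k)/t\big)/(1-\delta)$.*

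*Proof.* Call a build *long* if no rescan follows within time $t$. Lifetimes are memoryless, so the expected number of long builds is at least $1-\delta$ times the expected number of builds. Long builds are at least $t$ apart. They occur no later than the last death in $X$, whose expected time is at most $1+\ln k$. ∎

**Proof of Theorem 3.** (a) Take $\lambda=e^{3\eta}\ln(K\tau)/\kappa_K$ and $J=\lfloor e^{-4\eta}\tau/\eta\rfloor$. By (2), the sketch has at most $(e^{-\eta}+o(1))cK$ words. The bound in Proposition 5 is $O_\eta((K\tau)^{1-e^\eta})=o(1)$. By Proposition 6, the ideal run makes at most $(e^{4\eta}+o(1))(\ln k)/\tau$ rescans in expectation. No run makes more than $k$ rescans, so by Proposition 4 the real run adds $o(1)$. Now let $\eta\to0$.

(b) Take $\lambda=e^{3\eta}\ln(K\ln k)/\kappa_K$ and $J=\lceil e^\eta(\ln k)/\eta\rceil$. The sketch has at most $(e^{4\eta}+o(1))c^*K$ words. By Propositions 4 and 5, with probability $1-o(1)$ decode does not fail by time $\eta J$. The set $X$ is then empty with probability at least $1-k^{1-e^\eta}$. Let $\eta\to0$ slowly.

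(c) Store the first $c$ elements of $X$ under each permutation, padding with end marks if $|X|<c$. Cross out elements as they are deleted, and rescan when all $c$ entries of some list are crossed out. A rescan follows a build within time $t$ with probability at most $Kt^c$. Apply Proposition 6 with $t=(2K)^{-1/c}$. ∎

**Remark 7.** Algorithm 2 uses exhaustive search. Polynomial time is possible at a constant-factor loss, using power sums as in set reconciliation [9]. Take $\eta=1$ and $\lambda=3\ln(KJ)$. For each $j$, store the first $\lceil6K\lambda\rceil$ power sums of $X\cap P_j$ modulo a prime in $(d,2d]$. Newton's identities recover this set whenever its size is at most $6K\lambda$.

During $[u,u+1]$, decode $P_u$. At time $u$ the size of $X\cap P_u$ has mean at most $2K\lambda$, so it exceeds $6K\lambda$ with probability at most $e^{-\lambda}$. Event (A) with $a=u$ has probability at most $Ke^{-\lambda/e}$. Summed over $u<J$, these bounds are $o(1)$ as $J\to\infty$. The sketch has $O(K\lambda J)$ words.

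## 4 Lower bound for feature deletion

**Theorem 8.** *The following bounds hold already for a uniformly random $k$-set $X$ and a uniformly random deletion order.*

*(a) If $\tau\to\infty$ and $\tau=o(\ln k)$, then $R(c)\ge(1-o(1))(\ln k)/\tau$.*

*(b) Fix $\alpha>0$. An algorithm that never rescans, and is correct throughout with probability at least $\alpha$, uses at least $(\alpha-o(1))c^*$ words per permutation.*

*(c) If $c\ge1$ is a fixed integer and $K\to\infty$, then $R(c+\tfrac12)=\Omega_c(K^{1/c}\ln k)$.*

Propositions 9 and 10 reduce the input to independent pieces. Proposition 11 bounds how many pieces can be extracted from a sketch. Proposition 12 turns this into a bound on the time until the next rescan.

Fix $\varepsilon\in(0,1/4)$. Implicit constants may depend on $\varepsilon$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $L=(1-\varepsilon)\ln k$ | time for which we follow the run |
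| $B=\lfloor d/k^4\rfloor$ | size of a cell |
| $\omega=\log B=(1-o(1))w$ | entropy of one cell |
| $t_0,\ \Lambda$ | start and length of a time window |

### 4.1 Rows and cells

Generate $\pi_i$ by sorting independent uniform numbers $U_i(x)\in[0,1]$. The *owner* of $x$ is the index $i$ that minimizes $U_i(x)$. *Row $i$* of a set consists of its elements owned by $i$, in the order $\pi_i$.

The algorithm *misses* at time $t$ if, for some $i$, its $i$-th answer is not the first element of row $i$ of the current $X$. The next proposition shows that a correct algorithm misses by time $L$ with probability $o(1)$.

**Proposition 9.** *With probability $1-o(1)$, at every time $t\le L$ and for every $i$, the $\pi_i$-first element of $X$ exists and is owned by $i$.*

*Proof.* For an integer $0\le t\le L$, put $\nu=ke^{-t}\ge k^\varepsilon$ and $z=\nu^{-2/3}$. Consider two bad events.

- For some $i$, no $x\in X$ alive at time $t+1$ has $U_i(x)\le z$. This has probability at most $K\exp(-\nu^{1/3}/e)$.
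- Some $x\in X$ alive at time $t$ has $U_i(x)\le z$ for two indices $i$. This has probability at most $K^2\nu^{-1/3}$.

If neither occurs, the claim holds on $[t,t+1]$. Since $K=k^{o(1)}$, these bounds sum to $o(1)$ over $t$. ∎

**Proposition 10.** *There is a random variable $\Gamma$, which includes the numbers $U_i(x)$ and the random string, such that the following hold conditionally on $\Gamma$, except for a set of values of probability $O(1/k)$.*

1. *$\Gamma$ specifies $k$ disjoint sets of $B$ features, called cells. Each cell lies in one row, and the cells of row $i$ do not interleave under $\pi_i$.*
2. *$X$ has one element in each cell. The offsets $\xi_g\in[B]$ of these elements within their cells $g$ are uniform, their lifetimes are exponential, and all these variables are independent.*
3. *$\Gamma$ determines all deletions outside $X$ up to time $L$.*

*Proof.* Let $W$ consist of the initial $X$ together with the features outside it that are alive at time $L$. Reveal the $U_i$, the random string, $W$, and the lifetimes of the features outside $W$. These observations have the same likelihood for every $k$-subset $X$ of $W$. So $X$ is uniform among these subsets, and the lifetimes of its elements are unaffected.

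By a Chernoff bound, $|W|\ge d/k$ with probability $1-O(1/k)$. Cut each row of $W$ into consecutive blocks of size $B$ and a shorter remainder. The probability that $X$ meets a remainder, or meets a block twice, is at most $(kKB+k^2B)/|W|=O(1/k)$. Reveal whether this happens and, if it does not, which blocks $X$ meets. These blocks are the cells. ∎

A cell is *alive* while its element of $X$ is alive. Fix $t_0\ge0$ and $\Lambda>0$ with $t_0+\Lambda\le L$. Let the *history* $\mathcal H$ consist of $\Gamma$ together with the offsets and lifetimes of the cells that are dead at $t_0$.

Call $\mathcal H$ *good* if Proposition 10 applies and each row has at least $k^{\varepsilon/2}e^\Lambda$ living cells. The size of a row of $X$ at time $t_0$ is binomial with mean at least $k^\varepsilon e^\Lambda/K$. So $\mathcal H$ is good with probability $1-O(1/k)$.

In Sections 4.2 and 4.3 we condition on a good $\mathcal H$, discard the dead cells, and measure time from $t_0$. Write $(i,r)$ for the $r$-th remaining cell of row $i$, and call $r$ its *index*. Order the cells by index, breaking ties by row.

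The vector $\xi$ of remaining offsets is uniform, and the remaining lifetimes are independent exponentials, independent of $\xi$. The entire run up to $t_0$, including its rescans, is a function of $\xi$. Let $\mathcal E$ be any event determined by that run, and put $\beta=\Pr[\mathcal E]$. Let $Y$ be the time until the first rescan after $t_0$ or the first miss at or after $t_0$, capped at $\Lambda$.

### 4.2 Extracting cells from a sketch

A *schedule* consists of:

- an interval $I$ of indices present in every row;
- non-decreasing times $t_r\in(0,\Lambda)$ for $r\in I$;
- numbers $q_r\in(0,1]$ for $r\ge\min I$.

For a cell $g=(i,r)$ with $r\in I$, let $Q_g$ be the following product distribution on alive/dead patterns.

- The cells of row $i$ before $g$ are dead, and $g$ is alive.
- Every other cell before $g$ is alive with probability $e^{-t_r}$.
- A cell of index $r'$ after $g$ is alive with probability $\max\{q_{r'},e^{-t_r}\}$.

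Let $\rho_g$ be the density of $Q_g$ with respect to the true distribution of the pattern at time $t_r$, evaluated at the true pattern. Put
$$Z(s)=\sum_{g=(i,r):\ r\in I,\ t_r<s}q_r\rho_g .$$
This is non-decreasing in $s$ and depends only on the remaining lifetimes.

**Proposition 11.** *For every schedule,*
$$\omega\,\mathbb E[\mathbf 1_{\mathcal E}Z(Y)]\le\beta S+1+\beta K\sum_{r\in I}q_r .$$

*Proof.* Assume $\beta>0$ and condition on $\mathcal E$. Let $M$ be the sketch at $t_0$, and let $n$ be the number of cells. The vector $\xi$ is now uniform on a set of density $\beta$, so its conditional entropy satisfies
$$H(\xi\mid M)\ge n\omega-\log(1/\beta)-S .$$

Draw fresh independent uniform numbers $v_f\in[0,1]$, one for each cell $f$. Call $g=(i,r)$ *marked* if $r\in I$ and $v_g\le q_r$. Let $D_g$ consist of all cells before $g$, together with the cells $f$ after $g$ that satisfy $v_f>\max\{q_{r'},e^{-t_r}\}$, where $r'$ is the index of $f$.

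Suppose that $g$ precedes $g'$ and both are marked. Then $g'\notin D_g$, and since the times are non-decreasing, $D_g\cup\{g\}\subseteq D_{g'}$. For fixed $v$ we can therefore list the cells so that each marked $g$ is preceded by exactly $D_g$. The chain rule gives
$$\sum_{g\text{ marked}}\big(\omega-H(\xi_g\mid M,\xi_{D_g})\big)\le S+\log(1/\beta).\tag{3}$$

For a marked $g=(i,r)$ we now guess $\xi_g$ from $M$ and $\xi_{D_g}$. Declare the following cells dead:

- the cells of row $i$ before $g$;
- the other cells $f$ before $g$ with $v_f>e^{-t_r}$;
- the cells of $D_g$ after $g$.

All of them lie in $D_g$, so their offsets are known. Give them independent exponential lifetimes conditioned to be at most $t_r$. By Proposition 10(3), we can run the algorithm from $M$ until time $t_r$ on these deletions. If it asks for no rescan, use its $i$-th answer to guess $\xi_g$.

Given that $g$ is marked, the simulated pattern has distribution $Q_g$. Given the pattern, the simulated death times have their true conditional distribution. Under $Q_g$, the cell $g$ is the first living cell of its row. Hence, averaged over $v$ with $g$ marked, the guess is correct with probability at least $\mathbb E[\rho_g\mathbf 1_{Y>t_r}\mid\mathcal E]$.

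By Fano's inequality [7], a guess that is correct with probability $p$ gives $\omega-H(\xi_g\mid M,\xi_{D_g})\ge p\omega-1$. Averaging (3) over $v$ now yields
$$\sum_{g=(i,r):\,r\in I}q_r\big(\omega\,\mathbb E[\rho_g\mathbf 1_{Y>t_r}\mid\mathcal E]-1\big)\le S+\log(1/\beta).$$
Multiply by $\beta$ and use $\beta\log(1/\beta)\le1$. ∎

### 4.3 The time until the next rescan

**Proposition 12.** *Suppose $\Lambda\to\infty$, and put $\lambda=(1-\varepsilon)\ln(K\Lambda)/\kappa_K$. Uniformly in $t_0$, in good $\mathcal H$ and in $\mathcal E$,*
$$\mathbb E[\mathbf 1_{\mathcal E}Y]\le\beta\Big(\frac{S}{K\lambda\omega}+o(\Lambda)\Big)+o(1).$$

*Proof.* Passing to subsequences, we may assume that $K$ is constant or that $K\to\infty$. Put $y=y_K$ in the first case and $y=0$ in the second. In both cases $e^{-y}+K\Phi(y)=\kappa_K+o(1)$. Use the schedule
$$q_r=\lambda/r,\qquad t_r=y+\ln(r/\lambda),\qquad I=\{r\ge\lambda\Lambda:\ t_r<\Lambda\}.$$
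The densities $\rho_g$ involve only indices below $\lambda e^\Lambda$. These are present because $\mathcal H$ is good and $\lambda=k^{o(1)}$. Uniformly in $s\in[0,\Lambda]$,
$$\sum_{r\in I:\,t_r<s}q_r=\lambda\big(s+O(\ln\Lambda)\big).\tag{4}$$
We will show that, with probability $1-o(1)$,
$$Z(s)\ge K\lambda\big(s-o(\Lambda)\big)\quad\text{for all }s\in[0,\Lambda].\tag{5}$$

*Step 1: truncation.* Let $g=(i,r)$ and $p=e^{-t_r}=e^{-y}q_r\le1/\Lambda$. Let $F_g$ be the event that $g$ is the first living cell of its row at time $t_r$. Then
$$q_r\rho_g=e^y(1-p)^{-(r-1)}\,G_g\,\mathbf 1_{F_g},\tag{6}$$
where $G_g$ is the likelihood ratio of the cells after $g$ whose index $r'$ is less than $re^y$. Also
$$(1-p)^{-(r-1)}\le\exp\big((1+o(1))\lambda e^{-y}\big).$$

If $y=0$, then $G_g=1$. Otherwise $K$ is constant, and under $Q_g$ the variable $\ln G_g$ is a sum of independent terms. A cell with $q=q_{r'}$ contributes $\ln(q/p)$ with probability $q$, and $\ln\frac{1-q}{1-p}$ otherwise. Since $p<q\le ep$, this term has mean $q\,\varphi(\ln(q/p))+O(q^2)$ and variance $O(q)$. So $\ln G_g$ has variance $O(\lambda)$ and mean
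$$K\sum_{r\le r'<re^y}\frac{\lambda}{r'}\,\varphi\Big(y-\ln\frac{r'}r\Big)+o(\lambda)=K\lambda\Phi(y)+o(\lambda).$$

In both cases, Chebyshev's inequality shows that with $Q_g$-probability $1-o(1)$,
$$\ln(q_r\rho_g)\le(\kappa_K+o(1))\lambda=(1-\varepsilon+o(1))\ln(K\Lambda).$$
Put $\Xi=(K\Lambda)^{1-\varepsilon/2}$ and $V_g=q_r\rho_g\mathbf 1[q_r\rho_g\le\Xi]$. Then, uniformly in $g$,
$$(1-o(1))q_r\le\mathbb EV_g\le q_r .\tag{7}$$

*Step 2: covariances within a row.* Clearly $\mathbb EV_g^2\le\Xi q_r$. Let $g'=(i,r')$ with $r'>r$. The variable $V_{g'}$ vanishes unless $g'$ is alive at time $t_{r'}$. Under $Q_g$ the cell $g'$ is alive at time $t_r$ with probability at most $q_r$. It then survives until $t_{r'}$ with probability $r/r'$. Thus
$$\mathbb E[V_gV_{g'}]\le\Xi\,q_r\cdot q_r\frac r{r'}=\Xi\,q_rq_{r'} .\tag{8}$$

For $r'>\lambda\Lambda r$ we need a better bound. The variable $V_g$ depends only on cells of index at most $re^y$. Let $A$ be the event that all such cells in row $i$ are dead at time $t_{r'}$. By (6), $V_{g'}=\mathbf 1_AV'$, where $V'\ge0$ depends only on cells of index greater than $re^y$. Moreover,
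$$\Pr[A]\ge1-re^ye^{-t_{r'}}=1-\lambda r/r'\ge1-1/\Lambda .$$
Therefore $\mathbb E[V_gV_{g'}]\le\mathbb EV_g\,\mathbb EV'=\mathbb EV_g\,\mathbb EV_{g'}/\Pr[A]$, and so
$$\operatorname{Cov}(V_g,V_{g'})\le2q_rq_{r'}/\Lambda .\tag{9}$$

*Step 3: concentration.* Let $V(s)$ be the sum of the $V_g$ with $t_r<s$, so that $V(s)\le Z(s)$. We have $\sum_{r\in I}q_r=O(\lambda\Lambda)$ and $\sum_{r<r'\le\lambda\Lambda r}q_{r'}\le\lambda\ln(\lambda\Lambda)$. By (8) and (9), the contribution of one row to $V(s)$ has variance $O(\Xi\lambda^2\Lambda\ln(\lambda\Lambda))$.

When $y=0$ the rows are independent, and otherwise $K$ is constant. In either case
$$\frac{\operatorname{Var}V(s)}{(K\lambda\Lambda)^2}=O\Big(\frac{\Xi\ln(\lambda\Lambda)}{K\Lambda}\Big)=o(1).$$
By (4) and (7), $\mathbb EV(s)=K\lambda(s+o(\Lambda))$. Apply Chebyshev's inequality on an evenly spaced grid in $[0,\Lambda]$ whose number of points grows sufficiently slowly. Since $Z$ is monotone, (5) follows.

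*Step 4: conclusion.* The event (5) is independent of $\mathcal E$, and $Y\le\Lambda$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}Z(Y)]\ge K\lambda\big(\mathbb E[\mathbf 1_{\mathcal E}Y]-\beta\,o(\Lambda)\big).$$
Substitute this into Proposition 11 and divide by $K\lambda\omega$, using (4) and $\omega\to\infty$. ∎

**Proof of Theorem 8.** We return to the original clock and no longer condition on a history.

(a) Take $\Lambda=\tau/\varepsilon=o(L)$. Then
$$\frac{S}{K\lambda\omega}\le(1+o(1))\frac{\tau}{1-\varepsilon}.$$
Call the rescan times and the non-negative multiples of $\Lambda$ *checkpoints*. For each integer $t_0\in[0,L-\Lambda]$, let $\mathcal E(t_0)$ be the event that $(t_0-1,t_0]$ contains a checkpoint and the history at $t_0$ is good. Write $Y(t_0)$ for the corresponding $Y$.

With probability $1-o(1)$, all these histories are good and there is no miss by time $L$. Assume this. Given $t\in[0,L-\Lambda-1]$, let $t_0$ be the last checkpoint at or before $t$, rounded up to an integer. Then $\mathcal E(t_0)$ holds and $t\in(t_0-1,\,t_0+Y(t_0)]$. These intervals therefore cover $[0,L-\Lambda-1]$, and
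$$(1-o(1))L\le\sum_{t_0}\mathbb E\big[\mathbf 1_{\mathcal E(t_0)}(1+Y(t_0))\big].$$

Let $\bar R$ be the expected number of rescans. Then $\sum_{t_0}\Pr[\mathcal E(t_0)]\le\bar R+L/\Lambda+1$. Proposition 12 gives
$$(1-o(1))L\le\Big(\bar R+\frac{\varepsilon L}{\tau}+1\Big)\frac{(1+o(1))\tau}{1-\varepsilon}+o(L).$$
Thus $\bar R\ge(1-3\varepsilon-o(1))(\ln k)/\tau$. Let $\varepsilon\to0$.

(b) Take $t_0=0$ and $\Lambda=L$, and let $\mathcal E$ be the sure event. By Proposition 9, with probability at least $\alpha-o(1)$ the history is good and $Y=L$. Proposition 12 gives
$$S\ge(\alpha-o(1))K\lambda\omega L=(\alpha-o(1))(1-\varepsilon)^2\,c^*Kw .$$
Let $\varepsilon\to0$.

(c) Put $\gamma=(16(c+1)/K)^{1/c}$, $t=-\ln(1-\gamma)$ and $\Lambda=2t$. Since $K\to\infty$, we have $t=(1+o(1))\gamma\to0$. Use the schedule $I=\{1,\dots,c+1\}$, $t_r=t$ and $q_r=e^{-t}$. Then $q_r\rho_g=\gamma^{-(r-1)}\mathbf 1_{F_g}$, where $F_g$ is again the event that $g$ is the first living cell of its row at the scheduled time.

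The sum $Z=Z(\Lambda)$ has mean $K(c+1)e^{-t}$. Its rows are independent. Within a row the events $F_g$ are disjoint, so each row has second moment at most $(c+1)\gamma^{-c}=K/16$. Hence $\mathbb E|Z-\mathbb EZ|\le K/4$.

We have $Z(Y)=Z\mathbf 1_{Y>t}$. For every good history, Proposition 11 with the sure event therefore gives
$$K(c+1)e^{-t}\Pr[Y>t]-K/4\le\big(c+\tfrac12+o(1)\big)K .$$
So $\Pr[Y\le t]\ge\frac1{4(c+1)}-o(1)$. Misses and bad histories have probability $o(1)$. Each window $(t_0,t_0+t]$ with $t_0\le L-\Lambda$ thus contains a rescan with probability at least $\frac1{5(c+1)}$. There are $\Omega_c(K^{1/c}\ln k)$ disjoint such windows. ∎

**Remark 13.** The assumption $\log k=o(\log d)$ is needed only to make $\omega/w\to1$. All other estimates hold for $k\le d^{1/5}$, where $\omega\ge(1/5-o(1))w$. In that range Theorem 3 is unchanged, and parts (a) and (b) of Theorem 8 lose a factor of at most $5+o(1)$.

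## 5 Conclusion and open questions

With one word per permutation, dropHash already makes the least possible number of rescans up to a constant factor. With more memory, nested checksums attain the optimal trade-off, including its leading constant, and also the least memory at which rescans disappear. The lower bounds use deletions only, so they apply to algorithms that also support insertions. Several questions remain.

- Can the constant $\kappa_K$ be attained with a polynomial-time decoder?
- What is the exact trade-off when $c\to\infty$ but $c=O(\ln K)$?
- Can the factor $\alpha$ in Theorem 8(b) be removed?
- What is the optimum when insertions are interleaved with deletions, or when deletions may depend on the permutations?
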